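# How Much Noise Stops an Optimizer? The Least Strategic Surplus Against Noisy FTRL

Claude

*Autonomous unpublished manuscript*

## Abstract

Su and Vlatakis-Gkaragkounis showed that an optimizer in a zero-sum game can earn a growing surplus over the minimax value against Follow-the-Regularized-Leader (FTRL) with noisy scores. Their guarantees require the noisy response to be profitable, or responsive and stable. We determine how far such guarantees extend when only the *size* of the noise is restricted.

For entropy and Tsallis regularization with rates $\eta_t\propto t^{-\rho}$, we find, up to constant factors and in every finite game, the least surplus that noise of size $R_t$ can enforce. We assume $R_t=o(t)$ and $\eta_tR_t\uparrow\infty$, and, when $\rho<1/2$, that $R_t\ge t^{1/2+\xi}$ for some $\xi>0$. The optimal noise is designed from a minimax strategy and preserves sublinear regret.

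The surplus can be bounded. In rock–paper–scissors at $\rho=1/2$, this becomes possible at noise size $\log t/(2\eta_t)$ for entropy and $t^{2/3}$ for Tsallis-$\frac12$. For Euclidean regularization the threshold has order $\sqrt{t\log t}$. In the same game with entropy, every martingale noise with per-round variance $o(\log^2t)$ leaves surplus at least $T^{1/2-o(1)}$, while one with variance $O(\log^2t)$ leaves $O(1)$.

## 1 Introduction

A ticket inspector patrols one of two tram lines each morning, and a fare dodger rides one of them. The inspector chooses by multiplicative weights, using her tally of past sightings. A dodger who knows this can beat the value of the game by order $\sqrt T$ over $T$ mornings. Now suppose that the tally contains errors he cannot see. How large must they be before his advantage can disappear?

Su and Vlatakis-Gkaragkounis [SV26b] introduced this noisy model and asked whether noise can protect the learner. They identified three sources of surplus. *Normal* exploitation collects the mass left on inferior actions. *Selection* exploitation earns $\Omega(1/\eta_T)$ from a limiting mean response that is not minimax. *Movement* exploitation earns $\Omega(\sum_{t<T}\eta_t)$ by alternating play, provided the response stays sensitive and consecutive noise laws can be closely coupled.

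**Technical challenges.** To see whether conditions of this kind are needed, we must optimize over noise processes. A lower bound must then survive laws that change arbitrarily between rounds. An upper bound must cover every trajectory. Spreading the noise out is not enough, because the optimizer can move the scores to wherever the response remains sensitive.

We therefore ask:

- **(Q1)** *How much surplus survives every noise process of a given size?*
- **(Q2)** *What is the smallest noise that keeps the surplus bounded?*

**Our model.** We keep the model of [SV26b] and limit the relative score error at round $t$ by a budget $R_t$. A noise process is a *shield* if the expected surplus is bounded over all horizons and all oblivious trajectories.

**Our results at a glance.**

⋆ *Optimizer's side*

- **Guarantees from size alone.** For entropy and Tsallis, each mechanism has a version that needs only a geometric condition on the game and a bound on the noise holding with fixed positive probability (Theorem 3.2). In particular, the coupling condition in [SV26b, Table 1] is not needed to attain the rates listed there.
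- **Surplus from excursions.** For $\rho\le1/2$, in games that admit alternating play, noise of size $o(\sqrt{t\log t})$ leaves surplus at least $T^{1/2-o(1)}$ (Theorem 3.3).

⋆ *Learner's side*

- **A matching noise process.** Under the budget conditions in the abstract, one explicit process holds every trajectory to the sum of the three guarantees, up to a constant factor (Theorems 4.1, 4.2 and 5.1). No further mechanism can guarantee more in this range.
- **Thresholds.** For games that admit alternating play, Table 1 locates the smallest shields. At $\rho=1/2$, if the learner also has a non-pure minimax strategy, the critical variance of martingale noise has order $\log^2t$ for entropy and $\log t$ for Euclidean regularization (Corollary 5.3).

### 1.1 Related Work

▶ ***Strategic surplus.*** The noiseless problem is studied in [ADD24, SV26a, SV26c]. We use the alternating pair and the potential-based accounting of those papers. The closest work is [SV26b]. Its only upper bound on surplus that is worked out for all trajectories is $O(\sqrt T)$, for matching pennies with accumulated i.i.d. noise. Our shields lie outside the hypotheses of its lower bounds and do not contradict them.

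▶ ***Constant regret to one comparator.*** Purpose-built algorithms combine constant regret to a fixed mixture with sublinear regret to every action [EKMW08, KP11, Koo13]. Müller et al. [MSSVC25] observe that a minimax comparator then gives bounded loss in a zero-sum game. So unexploitable no-regret learners are known to exist. Our question is different: the regularizer and schedule are given, and the only defense is noise independent of play. The answer depends strongly on the regularizer. Our excursion strategy adapts the lower-bound idea of [EKMW08, KP11].

▶ ***Perturbed leaders and splitting.*** Handicapping the scores of a perturbed leader appears in [HP05], and our density-shift estimates follow [KV05]. Writing a mixed strategy as the mean of nearly pure ones is a splitting in the sense of [AM95]. The main new step is that sharpening our splitting lowers the averaged FTRL potential at *every* score (Lemma B.2).

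**Organization.** Section 2 sets up the model. Sections 3 and 4 state the lower and upper bounds, and Section 5 combines them. The appendices contain all proofs.

## 2 Preliminaries

The optimizer has payoff matrix $A\in\mathbb R^{n\times m}$ and the learner has $-A$. Subtracting a constant, we take $\operatorname{Val}(A)=0$. Write $\operatorname{br}(x)=\arg\min_j(A^\top x)_j$ and $\|u\|_{\rm sp}=\max_ju_j-\min_ju_j$.

**The learner.** Put $g_t=-A^\top x_t$ and $S_t=\sum_{s<t}g_s$. At round $t\ge0$ the learner plays
$$y_t=Q_h\big(\eta_t(S_t+Z_t)\big),\qquad Q_h(u)=\arg\max_{y\in\Delta_m}\{\langle u,y\rangle-h(y)\}.$$
The noise $Z=(Z_t)$ is exogenous and may be dependent. The rates are $\eta_t=\eta_0(t+1)^{-\rho}$ with $0<\rho<1$. We write $\beta_t=1/\eta_t$ and use $\Delta$ for backward differences, so $\Delta\beta_t\asymp1/(t\eta_t)$.

The regularizer is $h(y)=\sum_j\theta(y_j)$. The Euclidean kernel is $\theta(u)=u^2/2$. The *steep* kernels are Tsallis, $\theta(u)=(u^q-u)/(q-1)$ with $0<q<1$, and entropy, $\theta(u)=u\log u$, which we index by $q=1$. All steep kernels satisfy $\theta''(u)=qu^{q-2}$. For $r\ge0$, their *response tail* $\varepsilon(r)$ solves $\theta'(\varepsilon(r))=\theta'(1)-r$:
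$$\varepsilon(r)=e^{-r}\quad(q=1),\qquad \varepsilon(r)=\Big(1+\tfrac{1-q}{q}\,r\Big)^{-1/(1-q)}\quad(q<1).$$

**The optimizer.** The optimal surplus is
$$\mathcal S_T(Z)=\sup_{x_0,\dots,x_{T-1}\in\Delta_n}\ \mathbb E\sum_{t<T}x_t^\top Ay_t\ \ge0.$$
Randomizing independently of $Z$ cannot exceed this value. It depends only on the marginal laws of the $Z_t$, and altering finitely many of them changes it by $O(1)$. The learner's expected regret on a trajectory is the surplus plus $\max_jS_{T,j}$.

**The game.** By strict complementarity [GT56], there are a max–min strategy $x^\circ$ and a minimax strategy $y^\star$ with
$$\operatorname{br}(x^\circ)=\operatorname{supp}(y^\star)=:K,\qquad (Ay^\star)_\ell<0\ \text{ for }\ell\notin\operatorname{supp}(x^\circ).$$
The set $K$ consists of the actions used by some minimax strategy. It lies in $\operatorname{br}(x^\star)$ for every max–min $x^\star$. Three properties of the game matter:

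- **(N)** $K\ne[m]$.
- **(S)** Some max–min strategy has a best response outside $K$.
- **(M)** Some max–min $x^\star$ has $i,j\in\operatorname{br}(x^\star)$ and $\ell\in\operatorname{supp}(x^\star)$ with $A_{\ell i}>A_{\ell j}$.

Property (M) is the condition for alternating play in [ADD24, SV26b]. Matching pennies and rock–paper–scissors satisfy only (M). Property (S) requires multiple max–min strategies, as in $A=\left(\begin{smallmatrix}0&0\\0&1\end{smallmatrix}\right)$.

**Definition 2.1 (Noise size).** For $p_0>0$, noise is *$(R,p_0)$-bounded* if $\Pr(\|Z_t\|_{\rm sp}\le R_t)\ge p_0$ for every $t$. A *budget* is a positive sequence $R_t=o(t)$ for which $\eta_tR_t$ is nondecreasing and unbounded.

For a steep regularizer, put $\varepsilon_t=\varepsilon(\eta_tR_t)$ and
$$\mathcal F_T(R)=1+\mathbf 1_{\rm(N)}\sum_{t=1}^{T-1}\varepsilon(t\eta_t)+\mathbf 1_{\rm(S)}\sum_{t=1}^{T-1}\frac{\varepsilon_t^{\,q}}{t\eta_t}+\mathbf 1_{\rm(M)}\sum_{t=1}^{T-1}\eta_t\,\varepsilon_t^{\,2-q}.$$
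Unless stated otherwise, constants $c,C>0$ may depend on the game, regularizer, schedule and budget. They do not depend on the horizon or trajectory.

## 3 Exploiting Noise of a Given Size

Under (M), follow [SV26a] and set
$$d=x^\star_\ell(e_\ell-x^\star),\qquad a=A^\top d,\qquad\delta=A^\top x^\star\ge0.$$
Then $x^\star\pm d\in\Delta_n$, $\delta_i=\delta_j=0$, and $\sigma:=a_i-a_j>0$.

### 3.1 Movement Exploitation: Shuffled Alternation

In each pair of rounds, play $x^\star+d$ and $x^\star-d$ in an independent, uniformly random order.

**Proposition 3.1.** *Assume (M), and let $Z$ be $(R,p_0)$-bounded for any sequence $R$. For steep $h$, shuffled alternation earns at least*
$$c\,p_0\sum_{t<T,\ t\text{ odd}}\eta_t\,\varepsilon(\eta_tR_t)^{2-q},$$
*with $c$ independent of $R$ and $Z$. For Euclidean $h$, it earns $\Omega(T^{1-\rho})$ if $\eta_tR_t\le1/(2m)$ for all $t$.*

Averaging over the order compares two responses in the *same* round, so no schedule error or noise-replacement error arises. For accumulated i.i.d. centered finite-variance noise and $\rho\ge1/2$, the central limit theorem gives $\liminf_t\Pr(\eta_t\|Z_t\|_{\rm sp}\le1/(2m))>0$. The rate $\Omega(T^{1-\rho})$ therefore holds without a coupling condition.

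### 3.2 Normal and Selection Exploitation

**Theorem 3.2.** *Let $h$ be steep and $R$ a budget. In every game, every $(R,p_0)$-bounded noise satisfies $1+\mathcal S_T(Z)\ge c\,p_0\,\mathcal F_T(R)$ for all $T$, with $c$ independent of $Z$.*

The first sum in $\mathcal F_T$ comes from repeating $x^\circ$, as in [SV26b]. The second comes from a selection trajectory that stays inside the max–min set, so it needs no estimate of the mean response. The third is Proposition 3.1. None of these strategies uses the horizon or the noise law.

### 3.3 Excursions Beyond the Noise

**Theorem 3.3.** *Assume (M), let $h$ be steep or Euclidean, and let $Z$ be $(R,p_0)$-bounded with $R_t=o(t)$ nondecreasing. For all large $T$,*
$$\mathcal S_T(Z)\ge c\,p_0\sqrt T\exp\big(-C(R_T+\beta_T)^2/T\big),$$
*where $c$ and $C$ depend only on $A$ and $h$.*

Here the optimizer lets the scores perform a random walk, which costs nothing in expectation. If the walk outruns the noise, it profits on the way back. Appendix A proves the results of this section.

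## 4 Shielding the Learner

### 4.1 Splitting a Minimax Strategy

We draw an action $J\sim y^\star$ and bias the scores toward it. Each realized response is then nearly pure and hard to move. The bias is calibrated so that, at equal scores, the response restricted to $K$ has mean exactly $y^\star$.

**Theorem 4.1.** *Let $h$ be steep and $R$ a budget. Suppose that either*

1. *$\rho\ge1/2$, or*
2. *$\rho<1/2$, $q<1$, and $R_t\ge t^{1/2+\xi}$ for some $\xi>0$ and all large $t$.*

*Then every game has an $(R,1)$-bounded noise process with $\mathcal S_T(Z)\le C\mathcal F_T(R)$ for all $T$. The learner's expected regret is $O(R_T)$, uniformly over trajectories.*

*Proof idea.* The optimizer can still reach scores at which the response is sensitive. At those scores, however, the growth of the bias lowers the potential faster than movement can raise it.

### 4.2 Exponential Smoothing

Let $\tau=t+3$. Put $\chi_t=\log\tau$ for entropy and $\chi_t=1$ for Euclidean regularization, and define
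$$\mathfrak r_t=\sqrt{\tau\log\tau}+\beta_t\chi_t.$$

**Theorem 4.2.** *For entropy or Euclidean regularization and any $0<\rho<1$, every game has a shield with $\|Z_t\|_{\rm sp}\le C\mathfrak r_t$ almost surely. The learner's expected regret is $O(\mathfrak r_T)$.*

Both theorems are proved in Appendix B.

**Remark 4.3 (A shield must depend on the game).** For $\alpha\in(0,1)$, consider the game $\left(\begin{smallmatrix}\alpha-1&\alpha\\1-\alpha&-\alpha\end{smallmatrix}\right)$, which has value zero. Encode its rows by signs $\omega_t$ and put $W_t=\sum_{s<t}\omega_s$. The score difference is $W_t$ for every $\alpha$, and the surplus is $\alpha W_T-\sum_{t<T}\omega_t\mathbb Ey_{t,1}$. Under independent fair signs, the surpluses for $\alpha\ne\alpha'$ both have mean zero and differ by $(\alpha-\alpha')W_T$. Their maximum therefore has mean $|\alpha-\alpha'|\,\mathbb E|W_T|/2$. At each horizon, any one noise process leaves $\Omega(\sqrt T)$ surplus in one of the two games.

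## 5 Noise Budgets and Surplus Rates

Let $V_T(R)$ be the infimum of $\mathcal S_T(Z)$ over all $(R,1)$-bounded noise. The next theorem answers (Q1).

**Theorem 5.1 (Least surplus).** *Let $h$ be steep and $R$ a budget. If $\rho<1/2$, assume also that $R_t\ge t^{1/2+\xi}$ for some $\xi>0$ and all large $t$. Then, in every finite zero-sum game,*
$$1+V_T(R)\asymp\mathcal F_T(R).$$
*One noise process attains this order at all horizons. In particular, an $(R,1)$-bounded shield exists if and only if $\sup_T\mathcal F_T(R)<\infty$.*

For example, take rock–paper–scissors with $\rho=1/2$.

- For entropy and $R_t=\lambda\log(t+2)/\eta_t$, the order is $T^{1/2-\lambda}$ when $0<\lambda<1/2$, $\log T$ when $\lambda=1/2$, and $1$ when $\lambda>1/2$.
- For Tsallis-$\frac12$ and $R_t=(t+1)^\gamma$, the order is $T^{2-3\gamma}$ when $1/2<\gamma<2/3$, $\log T$ when $\gamma=2/3$, and $1$ when $2/3<\gamma<1$.

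**Corollary 5.2 (Thresholds).** *Assume (M). In each row of Table 1, an $(R,1)$-bounded shield exists above the threshold. Below it, every $(R,p_0)$-bounded noise leaves surplus $T^{\Omega(1)}$. In the Tsallis row we assume $\rho<q$ if (N) holds. If (N) holds and $\rho\ge q$, no budget admits a shield.*

| Regularizer | Noise size $R_t$ | Threshold without (S) | Threshold with (S) |
|---|---|---|---|
| Entropy, $\rho\ge\frac12$ | $\lambda\log(t+2)/\eta_t$ | $\lambda=1-\rho$ | $\lambda=\rho$ |
| Entropy, $\rho<\frac12$ | $\lambda\mathfrak r_t\asymp\lambda\sqrt{t\log t}$ | $\lambda\asymp1$ | $\lambda\asymp1$ |
| Euclidean | $\lambda\mathfrak r_t\asymp\lambda(\sqrt{t\log t}+t^\rho)$ | $\lambda\asymp1$ | $\lambda\asymp1$ |
| Tsallis-$q$ | $(t+1)^\gamma$, $0<\gamma<1$ | $\gamma=\max\{\frac12,\frac{1+\rho-q}{2-q}\}$ | $\gamma=\max\{\frac12,\frac\rho q\}$ |

*Table 1. Shielding thresholds, answering (Q2). For the entries $\lambda\asymp1$, "above" and "below" mean sufficiently large and sufficiently small constants $\lambda$.*

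The last result shows how far the finite-variance guarantee of [SV26b] extends beyond i.i.d. increments.

**Corollary 5.3 (Unbiased cumulative noise).** *Let $\rho=1/2$, and assume (M) and $|K|\ge2$. Put $k=2$ for entropy and $k=1$ for Euclidean regularization. Consider noise $Z_t=\sum_{s<t}z_s$ with centered increments.*

1. *Uncorrelated increments leave surplus $\Omega(\sqrt T)$ if $\mathbb E\|z_t\|_2^2=O(1)$, and at least $T^{1/2-o(1)}$ if $\mathbb E\|z_t\|_2^2=o(\log^kt)$.*
2. *Some shield has martingale-difference increments with $\mathbb E\|z_t\|_2^2=O(\log^kt)$.*
3. *Some shield has dependent increments with $\mathbb E\|z_t\|_2^2=O(t^{-1}\log^kt)$.*

Appendix C proves these three results.

## 6 Conclusion

Within the range of Theorem 5.1, normal, selection and movement exploitation account for all the surplus that can be guaranteed from the size of the noise. Noise can reduce the last two by powers of the regularizer's response tail, and it cannot reduce the order of the first. We have not determined the leading constants in the two middle rows of Table 1. We have also left open the exact order of $V_T$ for budgets $t^{1/2+o(1)}$ or smaller when $\rho<1/2$.

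## A Proofs for Exploiting Noise of a Given Size

### A.1 Response estimates

For steep $h$, the response $y=Q_h(u)$ is positive and satisfies $\theta'(y_k)=u_k+\lambda$ for a scalar $\lambda$. For Euclidean $h$, it satisfies $y_k=(u_k+\lambda)_+$.

**Lemma A.1.** *Let $h$ be steep, $y=Q_h(u)$, $y'=Q_h(u')$, and $r=\|u'-u\|_{\rm sp}$.*

*(a) $\varepsilon(\max u-u_k)/m\le y_k\le\varepsilon(\max u-u_k)$.*

*(b) $|\theta'(y'_k)-\theta'(y_k)|\le r$. If $r\le q/2$, then $|y_k'-y_k|\le(4/q)\,r\,y_k^{2-q}$.*

*(c) If $u'_k-u'_l\ge u_k-u_l$ for all $l$, then $y'_k\ge y_k$. This also holds for Euclidean $h$.*

*Proof.* (a) The formulas for $\varepsilon$ give
$$\varepsilon(r_1+r_2)\ge\varepsilon(r_1)\varepsilon(r_2).\tag{1}$$
Write the largest coordinate of $y$ as $\varepsilon(r_1)\in[1/m,1]$. Then $y_k=\varepsilon(r_1+\max u-u_k)$, and both bounds follow.

(b) The numbers $\theta'(y'_k)-\theta'(y_k)$ have span $r$. They cannot all have the same strict sign, since $y$ and $y'$ both sum to one. This gives the first claim, and hence $|y_k'-y_k|\le(r/q)\max(y_k,y_k')^{2-q}$. For $r\le q/2$, this forces $\max(y_k,y'_k)\le2y_k$.

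(c) Shift $u'$ so that $u'_k=u_k$ and $u'\le u$. If $y'_k<y_k$, then $\lambda'<\lambda$, so $y'\le y$ coordinatewise. This contradicts normalization. ∎

We also use one observation twice. Suppose $S_t=-t\delta-\omega wa$ and $x_t=x^\star-\omega d$, where $w>0$ and $\omega$ is a fair sign independent of $(w,Z_t)$. Put $u^\pm=\eta_t(-t\delta\pm wa+Z_t)$ and $y^\pm=Q_h(u^\pm)$. Since $\delta\ge0$,
$$\mathbb E[x_t^\top Ay_t\mid w,Z_t]\ge\tfrac12\langle a,y^+-y^-\rangle\ge0.\tag{2}$$
The last inequality holds because $Q_h$ is the gradient of a convex function. Throughout, let $E_t=\{\|Z_t\|_{\rm sp}\le R_t\}$.

### A.2 Proof of Proposition 3.1

At an even round, the play has mean $x^\star$ and is independent of $y_t$, so its expected payoff is nonnegative. At an odd round $t$, (2) applies with $w=1$. On $E_t$, for $k\in\{i,j\}$,
$$\max u^\pm-u_k^\pm\le\eta_t(R_t+\|a\|_{\rm sp}).\tag{3}$$

For steep $h$, Lemma A.1(a) and (1) give $y_k^\pm\ge c\,\varepsilon(\eta_tR_t)$ for these two indices. The optimality conditions give
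$$2\eta_t\langle a,y^+-y^-\rangle=\sum_k\big(\theta'(y_k^+)-\theta'(y_k^-)\big)(y_k^+-y_k^-).$$
Every summand is nonnegative. The first factors for $k=i$ and $k=j$ differ by $2\eta_t\sigma$, so one of them has absolute value at least $\eta_t\sigma$. That summand is at least $\eta_t^2\sigma^2\min(y_k^+,y_k^-)^{2-q}/q$. Multiply by $\Pr(E_t)\ge p_0$ and sum over odd $t$.

For Euclidean $h$, the right side of (3) is below $1/m$ for large $t$. Hence $y_i^\pm,y_j^\pm>0$, and $(y_i^+-y_i^-)-(y_j^+-y_j^-)=2\eta_t\sigma$. Projections are firmly nonexpansive, so
$$2\eta_t\langle a,y^+-y^-\rangle\ge\|y^+-y^-\|_2^2\ge2\eta_t^2\sigma^2.$$
Summing gives $\Omega(T^{1-\rho})$. ∎

### A.3 Proof of Theorem 3.2

It suffices to treat the three sums separately. Let $\delta^\circ=A^\top x^\circ$, which vanishes on $K$ and is positive elsewhere.

*Normal sum.* For $q=1$ the sum is bounded, so let $q<1$. Repeat $x^\circ$ and fix $j\notin K$. Every payoff is nonnegative. On $E_t$, with $t\ge1$, it is at least
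$$\delta_j^\circ y_{t,j}\ge\delta_j^\circ\,\varepsilon\big(\eta_t(t\delta^\circ_j+R_t)\big)/m\ge c\,\varepsilon(t\eta_t).$$

*Selection sum.* Take a max–min $x^\star$ and $j\in\operatorname{br}(x^\star)\setminus K$. Play $x_t=(1-\alpha_t)x^\star+\alpha_tx^\circ$, where $\alpha_0=0$ and $\alpha_t=c_0\Delta\beta_t\,\varepsilon_t^{q-1}$. Since
$$\varepsilon_t^{q-1}=1+\tfrac{1-q}q\eta_tR_t,\tag{4}$$
we have $\alpha_t\le Cc_0(\beta_t+R_t)/t\le1$ for small $c_0$.

Each $x_t$ is max–min, so payoffs are nonnegative and $S_t\le0$. The quantity (4) is nondecreasing, so
$$-\eta_tS_{t,j}=\eta_t\delta_j^\circ\sum_{s<t}\alpha_s\le C\varepsilon_t^{q-1}.$$
The formula for $\varepsilon$ gives $\varepsilon(\eta_tR_t+C\varepsilon_t^{q-1})=\varepsilon_t\,\varepsilon(C)$. Thus $y_{t,j}\ge c\varepsilon_t$ on $E_t$. On that event the payoff is at least $\alpha_t\delta_j^\circ y_{t,j}\ge c\,\Delta\beta_t\,\varepsilon_t^q$.

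*Movement sum.* Its terms are nonincreasing, so the odd terms carry at least half of it. Apply Proposition 3.1. ∎

### A.4 Proof of Theorem 3.3

Let $\Omega_h=\max_{\Delta_m}h-\min_{\Delta_m}h$ and
$$T_1=2\lfloor T/4\rfloor,\qquad T_2=\big\lceil\sqrt T+4(R_T+\beta_T\Omega_h)/\sigma\big\rceil.$$
For large $T$ we have $T_2\le T_1/8$.

For $t<T_1$, play $x^\star+\omega_td$ with independent fair signs, and let $W$ be their sum. If $|W|\ge2T_2$, play $x^\star-\operatorname{sgn}(W)d$ for the next $T_2$ rounds. Play $x^\star$ in all remaining rounds. The initial rounds and the $x^\star$ rounds have nonnegative expected payoff.

In each of the $T_2$ return rounds, (2) applies conditionally on $|W|$, with $\omega=\operatorname{sgn}W$ and $w\ge T_2$. On $E_t$, compare $y^+$ with $e_i$ and $y^-$ with $e_j$ in their defining maximizations. Since $\delta\ge0$ and $\delta_i=\delta_j=0$,
$$w\langle a,y^+\rangle\ge wa_i-R_T-\beta_T\Omega_h,\qquad -w\langle a,y^-\rangle\ge-wa_j-R_T-\beta_T\Omega_h.$$
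Hence $\langle a,y^+-y^-\rangle\ge\sigma/2$, and the surplus is at least $\frac14p_0\sigma T_2\Pr(|W|\ge2T_2)$.

For even $T_1$ and an integer $0\le T_2\le T_1/8$, the binomial tail bound [MV08, Proposition 7.3.2] states that $\Pr(W\ge2T_2)\ge\frac1{15}e^{-16T_2^2/T_1}$. Substituting completes the proof. ∎

## B Proofs for Shielding the Learner

### B.1 A potential inequality

Fix a trajectory and let $L_t=\langle y^\star,S_t\rangle$. Because $y^\star$ is minimax, $L_t$ is nonnegative and nondecreasing. Let $y'_t=Q_h(\eta_t(S_{t+1}+Z_t))$.

**Lemma B.1.** *For $t\ge t_0$, let $P_t(y)=\beta_th(y)-\langle Z_t,y\rangle+c_t$, with $Z_t$ and the random scalar $c_t$ integrable. Suppose that $P_t$ vanishes at a random point of $\Delta_m$ with mean $y^\star$. Define*
$$\Phi_t(s)=\mathbb E\max_{y\in\Delta_m}\{\langle s,y\rangle-P_t(y)\},\qquad D_t=\mathbb E\langle g_t,y_t'-y_t\rangle+\Phi_t(S_t)-\Phi_{t-1}(S_t).$$
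*For $T>t_0$, with $C$ allowed to depend on $t_0$ and $P_{t_0}$,*
$$\text{surplus}\le C-L_T+\sum_{t_0<t<T}D_t,\qquad \text{regret}\le C\beta_T+\mathbb E\|Z_{T-1}\|_{\rm sp}+\sum_{t_0<t<T}D_t.$$

*Proof.* The maximizer at $S_{t+1}$ is $y_t'$, so $\Phi_t(S_{t+1})\le\Phi_t(S_t)+\mathbb E\langle g_t,y_t'\rangle$. The expected payoff of round $t$ therefore satisfies
$$-\mathbb E\langle g_t,y_t\rangle\le\Phi_t(S_t)-\Phi_t(S_{t+1})+\mathbb E\langle g_t,y'_t-y_t\rangle.$$
Summing bounds the surplus by $C-\Phi_{T-1}(S_T)+\sum D_t$. Testing the maximum at the given zero of $P_{T-1}$ gives $\Phi_{T-1}(S_T)\ge L_T$. Testing it at a best vertex gives $\Phi_{T-1}(S_T)\ge\max_jS_{T,j}-\beta_T\Omega_h-\mathbb E\|Z_{T-1}\|_{\rm sp}$. ∎

### B.2 The splitting construction

Let $\pi_i=y_i^\star/\min_{k\in K}y_k^\star$ for $i\in K$, and $\pi_i=1$ otherwise. Fix $\nu\ge4$, with $\nu>1/\xi$ in case 2 of Theorem 4.1. Draw $J\sim y^\star$. Independently, draw i.i.d. $U_i\in[1,2]$ with $\Pr(2-U_i\le x)=x^\nu$. Set
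$$v_i=\pi_iU_i\quad(i\ne J),\qquad v_J=-\sum_{i\in K\setminus\{J\}}v_i.$$
Then $1\le v_i\le C$ for $i\ne J$. Since $y_k^\star\pi_i=y_i^\star\pi_k$ on $K$,
$$\sum_{i\in K}v_i=0,\qquad\mathbb Ev_i=0\quad(i\in K).\tag{5}$$

For small $\epsilon>0$, let $p=e_J+\epsilon v$. Its coordinates lie in $[\epsilon,1]$, and $p_J\ge3/4$. Let $\bar p$ be $p$ with the coordinates outside $K$ set to zero. By (5), $\bar p\in\Delta_m$ and $\mathbb E\bar p=y^\star$.

For $t$ at least a large constant $t_0$, take $\epsilon=\varepsilon_t$ and define
$$Z_{t,i}=\beta_t\,\theta'(p_i).$$
Set $Z_t=0$ earlier. Then $\|Z_t\|_{\rm sp}\le\beta_t(\theta'(1)-\theta'(\varepsilon_t))=R_t$.

Write $B(y,p)=\theta(y)-\theta(p)-\theta'(p)(y-p)\ge0$ for the scalar Bregman divergence, and note that $B(0,p)=p^q$. Define
$$H_\epsilon(y)=\sum_iB(y_i,p_i)-\sum_{i\notin K}p_i^q=\sum_{i\in K}B(y_i,p_i)+\sum_{i\notin K}\big(\theta(y_i)-\theta'(p_i)y_i\big).\tag{6}$$
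Since $H_\epsilon(\bar p)=0$, Lemma B.1 applies with $P_t=\beta_tH_{\varepsilon_t}$.

**Lemma B.2 (Sharper splitting lowers the potential).** *There is $\epsilon_0>0$ such that, for every $u\in\mathbb R^m$, the function $\epsilon\mapsto\mathbb E\max_y\{\langle u,y\rangle-H_\epsilon(y)\}$ is nondecreasing on $(0,\epsilon_0]$.*

*Proof.* Let $y$ be the unique maximizer. By the envelope theorem and (6), the derivative is $\mathbb EG$, where
$$G=\sum_iv_i\theta''(p_i)(y_i-\bar p_i).$$
Put $\Theta=\epsilon^{q-2}$. For $i\ne J$, the coefficient $v_i\theta''(p_i)$ lies in $[c\Theta,C\Theta]$. For $i=J$ it lies in $[-C,0]$, and $y_J-p_J\le C\epsilon$. Therefore
$$G\ge c\,\Theta(1-y_J)-C\,\Theta\epsilon.\tag{7}$$
Let $r=\theta'(1)-\theta'(\epsilon)$, and note that $r=o(\Theta)$ as $\epsilon\to0$.

*Case $\|u_K\|_{\rm sp}\ge r$.* With probability at least $\min_{k\in K}y_k^\star$, the action $J$ minimizes $u$ on $K$. A maximizer $i$ of $u$ on $K$ then has $u_i+\theta'(p_i)\ge u_J+\theta'(p_J)$, so $y_J\le1/2$. Taking expectations in (7) gives $\mathbb EG\ge0$ for small $\epsilon$.

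*Case $\|u_K\|_{\rm sp}<r$.* Let $\Gamma=\sum_{i\in K}v_iu_i$. By (5), $\mathbb E\Gamma=0$ and $|\Gamma|\le Cr$. We show that $G\ge\Gamma$ for every realization. If $y_J\le1/2$, this follows from (7) and $r=o(\Theta)$.

Suppose that $y_J>1/2$. Optimality gives $\theta'(y_i)-\theta'(p_i)=u_i+\lambda$ for all $i$. By (5),
$$G-\Gamma=\sum_{i\in K}v_i\psi_i+\sum_{i\notin K}v_i\theta''(p_i)y_i,\qquad\psi_i=\int_{p_i}^{y_i}\big(\theta''(p_i)-\theta''(z)\big)\,dz.$$
The function $\theta''$ is convex and decreasing. For $i\ne J$ and $z\in(0,1]\setminus\{p_i\}$, it follows that
$$\frac{\theta''(p_i)-\theta''(z)}{z-p_i}\ge\frac{\theta''(p_i)-\theta''(1)}{1-p_i}\ge c\,\Theta.$$
So $\psi_i\ge c\,\Theta(y_i-p_i)^2$. On the other hand, $|\psi_J|\le C(y_J-p_J)^2$, since $y_J,p_J\in[1/2,1]$. Using $y_i\ge y_i^2$ outside $K$,
$$G-\Gamma\ge c\,\Theta\sum_{i\ne J}(y_i-\bar p_i)^2-C(y_J-\bar p_J)^2.$$
Both $y$ and $\bar p$ sum to one, so $(y_J-\bar p_J)^2\le m\sum_{i\ne J}(y_i-\bar p_i)^2$. The right side is therefore nonnegative for small $\epsilon$. No constant depended on $u$. ∎

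Test the potential with parameters $(\beta_{t-1},\varepsilon_t)$ at $y_t$, and then apply Lemma B.2 with $\varepsilon_t\le\varepsilon_{t-1}$. This gives
$$\Phi_t(S_t)-\Phi_{t-1}(S_t)\le-\Delta\beta_t\,\mathbb EH_{\varepsilon_t}(y_t).\tag{8}$$

### B.3 Stability of the split response

Write $\mathbb E_J$ for expectation conditional on $J$.

**Lemma B.3.** *Under the hypotheses of Theorem 4.1, fix $\kappa>0$. For all large $t$, every trajectory, and $i\ne J$,*
$$|\mathbb E_J(y'_{t,i}-y_{t,i})|\le C_\kappa\,\eta_t\varepsilon_t^{2-q}+\kappa\,\Delta\beta_t\,\mathbb E_JB(y_{t,i},p_i)+t^{-2}.$$

*Proof.* For $y\ge2p$,
$$B(y,p)=\int_p^y(y-z)\theta''(z)\,dz\ge\frac y2\int_p^{y/2}\theta''(z)\,dz.\tag{9}$$

*Case 1: $\rho\ge1/2$.* Here $\eta_t\le C\Delta\beta_t$. Lemma A.1(b) gives $|y'_{t,i}-y_{t,i}|\le C\eta_ty_{t,i}^{2-q}$. Fix a constant $C_1>2$. If $y_{t,i}\le C_1p_i$, the first term of the claimed bound suffices. Otherwise, (9) and $\theta''(z)\ge q/z$ give
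$$y_{t,i}^{2-q}\le y_{t,i}\le\frac{2B(y_{t,i},p_i)}{q\log(C_1/2)}.$$
Choosing $C_1$ large in terms of $\kappa$ finishes this case.

*Case 2: $q<1$ and $R_t\ge t^{1/2+\xi}$.* Choose a constant $C_1$ with $C_1\varepsilon_t\ge4p_i$ always, and decompose
$$y=\min(y,C_1\varepsilon_t)+f(y),\qquad f(y)=(y-C_1\varepsilon_t)_+.$$
By the first claim of Lemma A.1(b), the minimum changes by at most $C\eta_t\varepsilon_t^{2-q}$ between $y_{t,i}$ and $y'_{t,i}$.

For the second part, condition on $J$ and all $U_k$ with $k\ne i$. Let $F(U_i)=f(y_{t,i})$ and $\widetilde F(U_i)=f(y'_{t,i})$. Increase $U_i$ by $s$ within $[1,2]$. By (4), this raises $Z_{t,i}$ by at least $c\beta_t\varepsilon_t^{q-1}s\ge cR_ts$, and it raises no other coordinate. Take $s=C/R_t$ so that the increase exceeds $\|g_t\|_{\rm sp}$. Lemma A.1(c) then gives
$$\widetilde F(U)\le F(U+s),\qquad F(U)\le\widetilde F(U+s)\qquad(1\le U\le2-s).$$

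Let $x_0=t^{-2/\nu}$, so that $s/x_0\to0$ and $\Pr(2-U_i<x_0)=t^{-2}$. Since $0\le F,\widetilde F\le1$,
$$\mathbb E\widetilde F\le t^{-2}+\int_{x_0-s}^{1-s}F(2-x)\,\nu(x+s)^{\nu-1}dx\le t^{-2}+(1+Cs/x_0)\,\mathbb EF.$$
The same inequality holds with $F$ and $\widetilde F$ exchanged. Hence $|\mathbb E\widetilde F-\mathbb EF|\le t^{-2}+Ct^{2/\nu}R_t^{-1}\mathbb EF$.

Finally, $f(y)>0$ implies $y\ge4p_i$. So (9) and (4) give $f(y)\le C\varepsilon_t^{1-q}B(y,p_i)\le C(\beta_t/R_t)B(y,p_i)$. The coefficient of $\mathbb E_JB$ is thus at most
$$Ct^{2/\nu}\beta_t/R_t^2\le Ct^{2/\nu-2\xi}\Delta\beta_t=o(\Delta\beta_t).\qquad∎$$

### B.4 Proof of Theorem 4.1

In both cases $\eta_t\varepsilon_t^{2-q}\le C\Delta\beta_t\,\varepsilon_t^q$. In case 1 this follows from $\eta_t\le C\Delta\beta_t$. In case 2 it follows from $\eta_t\varepsilon_t^{2-2q}\le C\beta_t/R_t^2\le C\beta_t/t$.

Choose $\kappa$ so that $\kappa\|g_t\|_{\rm sp}\le1/2$ for all plays, and expand
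$$\langle g_t,y'_t-y_t\rangle=\sum_{i\ne J}(g_{t,i}-g_{t,J})(y'_{t,i}-y_{t,i}).\tag{10}$$
Lemma B.3, (8), and the first form of (6) give
$$D_t\le C\Delta\beta_t\,\varepsilon_t^q+Ct^{-2}-\tfrac12\Delta\beta_t\,\mathbb E\sum_iB(y_{t,i},p_i).\tag{11}$$
Under (S), Lemma B.1 now gives the surplus bound. In every game it gives regret $O(\beta_T+R_T)=O(R_T)$.

**Geometry when (S) fails.** If $x\in\Delta_n$ satisfies $(A^\top x)_K=0$, then $(A^\top x)_i>0$ for all $i\notin K$. Otherwise, follow the segment from $x^\circ$ to $x$ until a coordinate outside $K$ first vanishes. That point is max–min and witnesses (S). By compactness, there is $c_1>0$ such that, for all $x\in\Delta_n$,
$$\|(A^\top x)_K\|_\infty\le2c_1\quad\Longrightarrow\quad(A^\top x)_i\ge3c_1\ \text{ for all }i\notin K.\tag{12}$$
We divide the rounds $t_0<t<T$ into three classes. The constants in the per-round bounds do not depend on $t_0$, so we may enlarge $t_0$ as needed.

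**Rounds with $L_t\ge c_1t$.** These satisfy $t\le L_T/c_1$, so there are at most $L_T/c_1$ of them. By (11), each has $D_t\le c_1/2$ when $t_0$ is large. They contribute at most $L_T/2$.

**Other rounds with $\|S_{t,K}\|_{\rm sp}\ge c_1t$.** For large $t$ we have $c_1t\ge R_t$. When $J$ minimizes $S_t$ on $K$, it follows that $y_{t,J}\le1/2$, while $p_J\ge3/4$. Thus $\mathbb E\sum_iB(y_{t,i},p_i)\ge c$. Since $\varepsilon_t\to0$, (11) gives $D_t\le Ct^{-2}$.

**Remaining rounds.** Here $L_t\in[0,c_1t)$ is an average of the scores on $K$, so those scores lie in $[-c_1t,2c_1t]$. Applying (12) to $t^{-1}\sum_{s<t}x_s$ gives $S_{t,i}\le-3c_1t$ outside $K$. By Lemma A.1(a),
$$y_{t,i}\le\tilde\varepsilon_t:=\varepsilon(c_1t\eta_t)\qquad(i\notin K).$$
In (10), use Lemma B.3 for $i\in K$ and Lemma A.1(b) for $i\notin K$. In (8), use the second form of (6) and $\theta'(p_i)\le0$ for $i\notin K$. The divergence terms have a nonpositive total, and we obtain
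$$D_t\le C\|g_{t,K}\|_{\rm sp}\,\eta_t\varepsilon_t^{2-q}+Ct^{-2}+C\,\mathbf 1_{\rm(N)}\Big(\tilde\varepsilon_t+\Delta\beta_t\sup_{0\le y\le\tilde\varepsilon_t}|\theta(y)|\Big).\tag{13}$$

For $q=1$, the last bracket is summable because $|\theta(y)|\le\sqrt y$. For $q<1$, we have $|\theta(y)|\le y^q/(1-q)$, so both of its terms are $O(t^{-(1-\rho)/(1-q)})=O(\varepsilon(t\eta_t))$.

Under (M), the first term of (13) is covered by the movement sum in $\mathcal F_T$. If (M) fails, every row in $\operatorname{supp}(x^\circ)$ is constant on $K$. Strict complementarity then gives
$$\|g_{t,K}\|_{\rm sp}\le C\sum_{\ell\notin\operatorname{supp}(x^\circ)}x_{t,\ell}\le C(L_{t+1}-L_t).$$
In that case the first terms sum to at most $L_T/2$ when $t_0$ is large.

Altogether $\sum D_t\le C\mathcal F_T(R)+L_T$. Lemma B.1 completes the proof. ∎

### B.5 Proof of Theorem 4.2

Draw $J\sim y^\star$ and, independently, i.i.d. standard exponentials $\zeta_1,\dots,\zeta_m$. Let $v=e_J-y^\star$ if $|K|\ge2$, and $v=e_J$ otherwise. In both cases $v_J-v_i\ge c_0>0$ for $i\ne J$. With $b_t=\sqrt{\tau/\log\tau}$ and a constant $\Lambda$ to be chosen, set
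$$Z_t=\Lambda\mathfrak r_tv+b_t(\zeta-\mathbf 1).\tag{14}$$
We apply Lemma B.1 with $P_t(y)=\beta_t(h(y)-h(e_J))-\langle Z_t,y-e_J\rangle$. Let $\mu_t=\mathbb E(1-y_{t,J})$. The constants in the next two steps do not depend on $\Lambda$.

**Movement.** For $F\ge0$ and $s\ge0$, the exponential law satisfies $\mathbb EF(\zeta_i+s)\le e^s\,\mathbb EF(\zeta_i)$. Take $s=\|g_t\|_{\rm sp}/b_t$. By Lemma A.1(c), the numbers $\mathbb E_Jy'_{t,i}$ and $\mathbb E_Jy_{t,i}$ are within a factor $e^s$ of each other. The identity (10) then gives
$$\mathbb E\langle g_t,y_t'-y_t\rangle\le C\mu_t/b_t.$$

**Change of potential.** Testing $\Phi_{t-1}(S_t)$ at $y_t$ gives
$$\Phi_t(S_t)-\Phi_{t-1}(S_t)\le\mathbb E\Big[\Delta\beta_t\big(h(e_J)-h(y_t)\big)+\sum_{i\ne J}y_{t,i}\big(\Delta b_t\,\zeta_i-c_0\Lambda\Delta\mathfrak r_t\big)\Big].$$
For both regularizers,
$$h(e_J)-h(y)\le C\chi_t(1-y_J)+m\tau^{-2}.$$
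In the Euclidean case this follows from $(1-y_J^2)/2\le1-y_J$. For entropy, use $-y_J\log y_J\le1-y_J$ and $-y_i\log y_i\le2y_i\log\tau+\tau^{-2}$.

Also $y_i\zeta_i\le2y_i\log\tau+(\zeta_i-2\log\tau)_+$, and the last term has mean $\tau^{-2}$. Since $0\le\Delta b_t\log\tau\le C/b_t$, we obtain
$$D_t\le\mu_t\big(C/b_t+C\chi_t\Delta\beta_t-c_0\Lambda\Delta\mathfrak r_t\big)+C\tau^{-2}.$$

**Conclusion.** We have $\Delta\mathfrak r_t\ge1/(2b_t)+\chi_t\Delta\beta_t$. For large $\Lambda$, it follows that $D_t\le C\tau^{-2}$. By Lemma B.1, the process (14) is a shield with regret $O(\mathfrak r_T)$.

To make it bounded, replace $Z_t$ by zero whenever $\max_i\zeta_i>2\log\tau$. This event has probability at most $m\tau^{-2}$, so surplus and regret change by $O(1)$. The modified noise has span at most $2\Lambda\mathfrak r_t+2b_t\log\tau\le C\mathfrak r_t$. ∎

## C Proofs for Noise Budgets and Surplus Rates

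**Proof of Theorem 5.1.** Theorem 3.2 gives the lower bound. Theorem 4.1 gives the upper bound except for entropy with $\rho<1/2$. In that case $\mathfrak r_t=o(R_t)$, so the shield of Theorem 4.2 fits the budget once finitely many $Z_t$ are set to zero. ∎

**Proof of Corollary 5.2.** In the first row, $\varepsilon_t=(t+2)^{-\lambda}$. The normal sum converges, and the movement and selection terms have orders $t^{-\rho-\lambda}$ and $t^{\rho-1-\lambda}$. Apply Theorems 3.2 and 5.1, noting that $\rho\ge1-\rho$.

In the middle rows, Theorem 4.2 handles large $\lambda$. For small $\lambda$ and $\rho\le1/2$, Theorem 3.3 gives surplus $\Omega(T^{1/2-C\lambda^2})$. For Euclidean $h$ and $\rho>1/2$, the sequence $\eta_t\mathfrak r_t$ is bounded, so Proposition 3.1 applies when $\lambda$ is small.

In the last row, for $\gamma>\rho$, the normal, selection and movement terms have orders
$$t^{-\frac{1-\rho}{1-q}},\qquad t^{\rho-1-\frac{q(\gamma-\rho)}{1-q}},\qquad t^{-\rho-\frac{(2-q)(\gamma-\rho)}{1-q}}.$$
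They are summable exactly when $\rho<q$, $\gamma>\rho/q$, and $\gamma>(1+\rho-q)/(2-q)$, respectively. Both critical exponents exceed $\rho$. Theorem 5.1 therefore gives a shield above the threshold.

Below the applicable critical exponent, increase $\gamma$ past $\rho$ if necessary and apply Theorem 3.2. If the threshold equals $1/2$, then $\rho<1/2$, and Theorem 3.3 gives $\Omega(\sqrt T)$ for $\gamma<1/2$. Finally, under (N) with $\rho\ge q$, the normal sum diverges for every budget. ∎

**Proof of Corollary 5.3.** (1) For uncorrelated increments, $\mathbb E\|Z_t\|_2^2=\sum_{s<t}\mathbb E\|z_s\|_2^2$. By Markov's inequality, the noise is $(R,1/2)$-bounded for the nondecreasing sequence $R_t=(8\,\mathbb E\|Z_t\|_2^2)^{1/2}$. Theorem 3.3 covers bounded variance and the case $k=1$. For entropy with variance $o(\log^2t)$, we have $\eta_tR_t=o(\log t)$, and Proposition 3.1 gives $T^{1/2-o(1)}$.

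(3) Use (14) for $t\ge1$, with $Z_0=0$ and one draw of $(J,\zeta)$ for all rounds. Since $|K|\ge2$, the noise is centered. Its increments have second moment $O((\Delta\mathfrak r_t)^2+(\Delta b_t)^2)=O(t^{-1}\log^kt)$.

(2) Use the same formula, but let $J$ and $\zeta$ evolve independently of each other. At round $t\ge2$, keep $J$ with probability $\mathfrak r_{t-1}/\mathfrak r_t$ and otherwise redraw it. Keep $\zeta$ with probability $b_{t-1}/b_t$ and otherwise redraw it. The marginal laws are unchanged, so the process is still a shield.

Both $v$ and $\zeta-\mathbf 1$ are centered, so these retention probabilities make $Z_t$ a martingale. Its second moment is $\Lambda^2\mathfrak r_t^2\,\mathbb E\|v\|_2^2+mb_t^2$. Hence
$$\mathbb E\|z_t\|_2^2=\mathbb E\|Z_{t+1}\|_2^2-\mathbb E\|Z_t\|_2^2=O(\log^kt).\qquad∎$$
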